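# Asymptotically optimal shrinkage estimators of large normal covariance matrices with observed factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of making the best use of observed factors in estimating a large covariance matrix under squared Frobenius loss is studied. We assume normal data, a dimension $p$ at least proportional to the sample size $n$, a number of factors $q=o(n)$, and residual eigenvalues bounded away from zero and infinity. The loadings are arbitrary, and no sparsity is assumed. We construct one explicit estimator and prove that it is locally minimax among all estimators, up to a factor $1+o(1)$ and an additive term $o(q)$. When the factors account for a vanishing share of the total variance, it matches, to the same accuracy, an oracle that knows the whole model except for a rotation. For bounded loadings, proportional $p$ and $n$, and a nearly spherical residual covariance, the optimal risk is found in closed form. The formula shows that neither eigenvalue shrinkage nor separate shrinkage of the residual and factor parts is optimal in general.

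## 1 Background and aim

### 1.1 Background (1): large covariance matrices

- Linear shrinkage (Ledoit and Wolf (2004)) combines the sample covariance matrix with a multiple of the identity.
- Nonlinear shrinkage adjusts each sample eigenvalue.
  - Optimal rules are known for a nondegenerate limiting spectrum (Ledoit and Péché (2011), Ledoit and Wolf (2012)) and for finitely many spikes (Donoho, Gavish and Johnstone (2018)).
  - Recent developments include Ding, Li and Yang (2024) and Bodnar, Derumigny and Parolya (2026).
- These optimality results rest on the fact that a rotation-equivariant estimator keeps the sample eigenvectors. That fact fails when factors are observed, because the estimated loadings supply further directions.

### 1.2 Background (2): factor models

- Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2011) regress on the factors and assume a diagonal or sparse residual covariance. De Nard, Ledoit and Wolf (2021) and Karamikabir and Arashi (2026) apply nonlinear shrinkage to regression residuals.
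- Goldberg, Papanicolaou and Shkolnik (2022) and Yoon and Jung (2024) move leading eigenvectors toward reference directions.
- In Bayesian models of fixed rank with a known prior, exact information limits with side information are available (Deshpande et al. (2018), Reeves (2020)). These are the closest relatives of Theorem 2.1 below. They do not cover an unknown residual covariance of arbitrary shape.

### 1.3 Background (3): weighted estimators and factor models

- Ledoit and Wolf (2003) shrink toward a factor model with one weight. Our starting point is the paper *Improved linear shrinkage estimators of large structured covariance matrices*, cited as [S]; see also Ikeda and Kubokawa (2016). It gives separate weights to the residual and factor parts of the sample covariance matrix and optimizes them. Its risk approximations depend on the strength of the factors and have remainders of order $p/n^2$.
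- This article asks for the best estimator when no form is prescribed. Under normality and assumptions (A1)–(A3) below, Theorem 3.1 gives an asymptotic answer. A single estimator covers weak and pervasive factors, spiked and dense residual covariances, and arbitrarily large $p/n$. To my knowledge, no earlier estimator has been shown to be optimal among all estimators in this setting.
- The main new step is the lower bound (Lemma A.4). Once the residual eigenvalues are grouped into narrow windows, the individual eigenvectors inside a well-filled window carry little information. The Bayes rule is therefore almost invariant under a large group of rotations.

## 2 Equivariant estimators and their MSE

### 2.1 Model

We observe $n$ independent pairs
$$
y_i=Bx_i+\varepsilon_i,\qquad x_i\sim N_q(0,\Sigma_{22}),\quad \varepsilon_i\sim N_p(0,D),
$$
where $x_i$ and $\varepsilon_i$ are independent and $\Sigma_{22}$ is positive definite. A sample of size $n+1$ with unknown means reduces to this form by the Helmert transformation.

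Put $Y=(y_1,\dots,y_n)$, $X=(x_1,\dots,x_n)$ and $\omega=(B,\Sigma_{22},D)$. The target is
$$
\Sigma_{11}=D+F,\qquad F=B\Sigma_{22}B^T .
$$
The risk is $R(\omega,\delta)=\mathbb E\|\delta-\Sigma_{11}\|^2$, which is $p$ times the MSE of [S]. The norms $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ are the Frobenius, operator and trace norms. For a fixed $\kappa\ge1$ we assume:

**(A1)** $n\to\infty$, $p\ge n/\kappa$ and $1\le q=o(n)$.

**(A2)** $\kappa^{-1}I\le D\le\kappa I$.

Write $\tau=p^{-1}\operatorname{tr}D$ and $V=\|D-\tau I\|^2$. Thus $V=0$ is the spherical strict factor model.

### 2.2 Equivariant estimators

An estimator is equivariant if $\delta(OY,X)=O\delta(Y,X)O^T$ for every orthogonal $O$. Examples are nonlinear shrinkage and the estimators of [S] with the spherical target. Let
$$
R^*(\omega)=\inf\{R(\omega,\delta):\delta\text{ is equivariant}\},
$$
where the choice of $\delta$ may depend on $\omega$.

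By the usual averaging argument (Eaton (1989)), $R^*(\omega)$ is the minimax risk, among all estimators, over the orbit $\{(OB,\Sigma_{22},ODO^T)\}$. It is also the Bayes risk when $O$ is Haar distributed. So it is the risk of an oracle that knows everything except $O$.

This oracle knows $\Sigma_{22}$. The cost of not knowing it will turn out to be
$$
R_x(\omega)=n^{-1}\{(\operatorname{tr}F)^2+\operatorname{tr}F^2\}.
$$

### 2.3 Approximation of the risk function

Let $\mathrm{MP}_c$ be the Marchenko–Pastur law with ratio $c$ and mean one, including its atom at zero when $c>1$. Define
$$
Q=I-c\int\Big\{\tau^{-1}\Sigma_{11}-(1-c)I-\lambda\,(I-\tau D^{-1})\Big\}^{-1}\mathrm{MP}_c(d\lambda). \tag{2.1}
$$

**Theorem 2.1.** *Assume (A1), (A2), $p/n\to c<\infty$, $V=o(p)$ and $\|F\|_{op}=O(1)$. Then, under normality, with $M=\Sigma_{11}-\tau I$,*
$$
R^*(\omega)=\operatorname{tr}M^2-\operatorname{tr}(MQMQ)+o(V+q).
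$$

- The matrices $D$ and $F$ need not commute. The number of spikes of $D$ may diverge, and spikes below $\tau$ are allowed.
- We have $0\le Q\le I$, and $v^TQv$ measures how much of a direction $v$ can be recovered.
- Let $v$ be an eigenvector of $D/\tau$ with eigenvalue $t$, such as the loading of an omitted factor. By (A.5) below, $v^TQv>0$ exactly when $|t-1|>\sqrt c$ or $B^Tv\ne0$. The first condition is the threshold of Baik, Ben Arous and Péché (2005). The second shows that any overlap with the observed loadings removes this threshold.

## 3 Construction of the plug-in estimator

### 3.1 Plug-in estimator

Split the sample into parts of sizes $n_1$ and $n_2$, and choose an integer $L$, such that

**(A3)** $n_2/n\to0$, $L\to\infty$ and $L^4q/n_2\to0$.

One choice is $n_2=\lceil\sqrt{nq}\,\rceil$ and $L=\lceil(n/q)^{1/10}\rceil$.

1. From the first part compute the least squares loadings $\hat B$, the unbiased residual covariance $W$, and $\hat\tau=p^{-1}\operatorname{tr}W$.

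2. Cut $[0,L\hat\tau)$ into $L^2$ equal bins, and let $[L\hat\tau,\infty)$ be one more bin. Let $P_j$ be the spectral projection of $W$ for bin $j$. Let $K_j$ project onto the column space of $P_j\hat B$, and put $K=\sum_jK_j$.

3. From the second part, with factor matrix $X_2$, compute $\hat B_2$ and $W_2$ in the same way. With $\hat\Sigma_{22}=XX^T/n$ and $\zeta=\operatorname{tr}\{\hat\Sigma_{22}(X_2X_2^T)^{-1}\}$, put
$$
T=(1-\zeta)W_2+\hat B_2\hat\Sigma_{22}\hat B_2^T .
$$

4. Omitting terms with zero denominator, define
$$
\hat\delta=\Pi T:=KTK+\sum_j\frac{\operatorname{tr}\{(P_j-K_j)T\}}{\operatorname{tr}(P_j-K_j)}\,(P_j-K_j). \tag{3.1}
$$

The map $\Pi$ is the orthogonal projection onto a linear space $\mathcal A$ of symmetric matrices. This space contains every $P_j$ and every symmetric $\hat BC\hat B^T$. The map is also an average of orthogonal conjugations. It therefore contracts the operator norm, and $\hat\delta$ is positive semidefinite whenever $\zeta\le1$.

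Using a second subsample to estimate variances in a basis chosen from the first is due to Abadir, Distaso and Žikeš (2014) and Lam (2016). The new ingredient is the block $KTK$. It splits the estimated loadings along the residual spectrum and estimates all covariances between the pieces.

### 3.2 Optimality

Put $r_n=(q/n)^{1/4}$. Let $\Omega(\omega)$ consist of all $(OB,\Sigma_{22}',ODO^T)$ with $O$ orthogonal and $(1-r_n)\Sigma_{22}\le\Sigma_{22}'\le(1+r_n)\Sigma_{22}$.

**Theorem 3.1.** *Assume (A1)–(A3). Under normality, the following hold uniformly in $B$, $\Sigma_{22}$ and $D$.*

*(i)* $R(\omega,\hat\delta)\le(1+o(1))\{R^*(\omega)+R_x(\omega)\}+o(q)$.

*(ii) Both*
$$
\inf_\delta\sup_{\omega'\in\Omega(\omega)}R(\omega',\delta)\qquad\text{and}\qquad\sup_{\omega'\in\Omega(\omega)}R(\omega',\hat\delta)
$$
*equal $(1+o(1))\{R^*(\omega)+R_x(\omega)\}+o(q)$. The infimum is over all estimators.*

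*(iii) If $\operatorname{tr}F=o(p)$, then $R(\omega,\hat\delta)=(1+o(1))R^*(\omega)+o(q)$.*

For bounded $q$, as in [S], the additive term is $o(1/p)$ on the MSE scale. Both theorems are proved in the Appendix.

## 4 Numerical comparison

Let $p/n\to c\le1$ and $\Sigma_{11}=I+\theta vv^T$, with $\|v\|=1$ and $\theta=\sqrt c$. Suppose that we observe one proxy whose squared correlation with the true factor is $r$. Then $F=\theta r\,vv^T$ and $D=I+\theta(1-r)vv^T$. We compare $\hat\delta$ with two classes, whose coefficients may even depend on $\Sigma_{11}$.

- Class (a) consists of matrices diagonal in an eigenbasis of the sample covariance matrix. It contains all eigenvalue shrinkage estimators.
- Class (b) consists of matrices diagonal in an eigenbasis of the residual covariance, plus a multiple of $\hat B\hat B^T$, both computed from the full sample. It contains the estimators of [S] with the spherical target, and nonlinear shrinkage of the residuals.

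By Lemma A.3, the spectral measures of $v$ in both bases, and of $\hat B$ in the second, have atomless limits. The corresponding diagonal parts of $vv^T$ and $\hat B\hat B^T$ therefore vanish in Frobenius norm. So the smallest limiting loss, divided by $\theta^2$, is $1$ in class (a) and $1-\{\theta r/(\theta r+c)\}^2$ in class (b).

By Theorems 2.1 and 3.1, $\hat\delta$ attains $1-(v^TQv)^2$. For $c=1$, formula (2.1) gives
$$
v^TQv=\frac{\sqrt r}{\sqrt r+\sqrt{2-r}} .
$$
This exceeds $r/(1+r)$ for every $0<r<1$. For a poor proxy the gain is of order $r$, against $r^2$ in class (b).

**Table 1.** Limiting loss divided by $\theta^2$ for $c=0.01$, evaluated from the formulas.

| $r$ | best in (a) | best in (b) | $\hat\delta$ |
|---|---|---|---|
| 0.02 | 1 | 0.972 | 0.884 |
| 0.10 | 1 | 0.750 | 0.649 |
| 0.50 | 1 | 0.306 | 0.297 |

## 5 Concluding remarks

### 5.1 Discussion

- The results are asymptotic, and no rate is proved for the $o(\cdot)$ terms. When $R^*\gg q$, effects of order $q$ lie below the accuracy of Theorem 3.1.
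- Thresholding and diagonal targets are not equivariant, and they can do better in favourable coordinates. They cannot beat $R^*$ on average over rotations.
- Non-normal data, unbounded residual eigenvalues, $p/n\to0$, and $q$ proportional to $n$ are not covered.

### 5.2 Conclusion

Under normality and (A1)–(A3), it is asymptotically enough to estimate one variance for each spectral bin of the residuals, together with the covariance matrix on the span of the binned loadings.

## Appendix: Proofs

### A.1 Reduction

It suffices to prove each assertion along a subsequence of an arbitrary parameter sequence, so we pass to subsequences freely. After rescaling $y$, transforming $x$ and enlarging $\kappa$, assume
$$
\tau=1,\qquad \Sigma_{22}=I,\qquad B^TB=\operatorname{diag}(s_1,\dots,s_q).
$$
Put $N=D-I$, $\Sigma=D+BB^T$, $c_n=p/n$, and
$$
\nu_1=V+q,\qquad \nu=\nu_1+\sum_j\min(s_j^2,c_ns_j).
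$$
Then $\operatorname{tr}N=0$ and $\operatorname{tr}F\le C\nu$.

For Theorem 3.1(ii) we allow slightly more general designs. A design is *admissible* if, given a symmetric $\Delta$ with $\|\Delta\|_{op}\le r_n$, the $x_i$ are independent $N(0,I+\Delta)$. Here $\Delta$ is fixed, or random and independent of the errors and of $O$ below. The target remains $\Sigma$ until Section A.7.

In upper bounds, $W$, $\hat B$ and the second moment matrix $S$ of the factors refer to the first subsample. In lower bounds they refer to the full sample. Put $\Xi=\hat B-B$.

The matrix $W$ is a normalized Wishart matrix, independent of $(\Xi,X)$. Given $X$, the matrix $\Xi$ is centred normal with covariance $(n'S)^{-1}\otimes D$, where $n'\in\{n_1,n\}$. Standard Gaussian bounds give $\|S-I\|_{op}\to0$ in probability. They also give bounded moments of every order for $\|S^{\pm1}\|_{op}$, $\|W\|_{op}/c_n$ and $\|\Xi\|_{op}^2/c_n$.

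Let $\tilde B$ be $\hat B$ with the columns having $s_j\le c_n$ replaced by zero. For every symmetric $\Delta$,
$$
\|B\Delta B^T-\tilde B\Delta\tilde B^T\|\le C\|\Delta\|_{op}\,(1+\|\Xi\|_{op}^2/c_n)\sqrt\nu . \tag{A.1}
$$
To see this, write $B=B_0+B_1$ and $\tilde B=B_1+\Xi_1$ according to this division of the columns, and expand. Then use $\|B_0^TB_0\|^2\le\nu$, $\|B_0\|_{op}^2\le c_n$, $c_n\|B_1\|^2\le\nu$ and $c_n^2\operatorname{rank}\Xi_1\le\nu$.

Now replace $(B,D)$ by $(OB,ODO^T)$ with $O$ Haar distributed. A bar denotes the posterior mean given the full sample. Expectations of invariant quantities may be computed at $O=I$. Put
$$
\mathcal B=\mathbb E\|\Sigma-\bar\Sigma\|^2,\qquad \mathcal U=\mathbb E\|\Sigma-\Pi\Sigma\|^2 .
$$
For the original design $\mathcal B=R^*$. Both quantities are $O(\nu)$, by (A.1) with $\Delta=I$.

**Proposition A.1.** *We have $\mathcal U\le\mathcal B+o(\nu)$ and $\nu=O(\mathcal B+q)$, even if $\mathcal U$ and $\mathcal B$ are computed under different admissible designs.*

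This is proved in Sections A.2–A.6. We first bound the error due to the second subsample.

**Lemma A.2.** *Given $X$ and the first subsample, $T$ has mean $T_0=D+B\hat\Sigma_{22}B^T$, and $\mathbb E\|\Pi(T-T_0)\|^2=o(\nu)$. The same holds with $\hat\Sigma_{22}$ replaced by $I$ in $\zeta$, $T$ and $T_0$.*

*Proof.* The conditional mean of $\hat B_2\hat\Sigma_{22}\hat B_2^T$ is $B\hat\Sigma_{22}B^T+\zeta D$, which gives the first claim.

Put $G_2=(X_2X_2^T)^{-1}$. For symmetric $\Theta$, the conditional variance of $\operatorname{tr}\Theta T$ is
$$
\Big\{\frac{2(1-\zeta)^2}{n_2-q}+2\operatorname{tr}(\hat\Sigma_{22}G_2)^2\Big\}\operatorname{tr}(\Theta D)^2+4\operatorname{tr}(\hat\Sigma_{22}B^T\Theta D\Theta B\hat\Sigma_{22}G_2).
$$
This is at most $\chi(\|\Theta\|^2+\|\Theta B\|^2)/n_2$, where $\chi$ depends only on $X$ and has bounded mean.

Sum over an orthonormal basis of $\mathcal A$. With $d=(L^2+1)q$, the basis has at most $d^2+L^2+1$ elements, and $\sum\Theta^2\le(d+1)I$. The expected sum is $O\{(L^4q^2+L^2q\operatorname{tr}F)/n_2\}=o(\nu)$. ∎

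The version with $I$ is an estimator of $\Sigma$, so $\mathcal B\le\mathcal U+o(\nu)$ under each design. Together with Proposition A.1, this gives
$$
\mathcal B=R^*+o(\nu),\qquad \mathcal U=R^*+o(\nu)\quad\text{under every admissible design.} \tag{A.2}
$$

### A.2 Spectral measures

In Sections A.2–A.5, suppose that $c_n\to c<\infty$ and that the spectral distribution of $D$ tends to $H$. For $\operatorname{Im}z>0$, let $m(z)$ be the solution with positive imaginary part of
$$
z=-\frac1m+c\int\frac{t}{1+tm}\,H(dt).
$$
Define probability measures $\mu_t$, for $\kappa^{-1}\le t\le\kappa$, by
$$
\int\frac{\mu_t(d\lambda)}{\lambda-z}=-\frac1{z\{1+tm(z)\}} .
$$
They depend weakly continuously on $t$. Put $\mu=\int\mu_t\,H(dt)$ and $\varphi^\sharp(t)=\int\varphi\,d\mu_t$. We use two published results.

- For deterministic unit vectors $v$, $v^T[(W-z)^{-1}+z^{-1}\{I+m(z)D\}^{-1}]v\to0$ in probability (Rubio and Mestre (2011)).
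- The function $m$ extends continuously to $(0,\infty)$, and $\mu$ has density $\operatorname{Im}m/(c\pi)$ there (Silverstein and Choi (1995)). Also $\mu\{0\}=(1-1/c)_+$.

Where $\mu$ has positive density, it follows that every $\mu_t$ has the positive density $t\operatorname{Im}m/(\pi\lambda|1+tm|^2)$. This is the kernel of Ledoit and Péché (2011).

**Lemma A.3.** *Let $\varphi$ be bounded and continuous. For deterministic projections $E$ of rank $o(p)$,*
$$
\|E\{\varphi(W)-\varphi^\sharp(D)\}E\|_{op}\to0\quad\text{in probability.}
$$
*For deterministic symmetric $\Theta$, $\mathbb E|\operatorname{tr}\Theta\{\varphi(W)-\varphi^\sharp(D)\}|=o(\|\Theta\|_1)$.*

*Proof.* For rank one, approximate $\varphi$ on a large compact interval by linear combinations of resolvents. This holds for every sequence of unit vectors, hence uniformly in the vector. Diagonalizing $\Theta$ then gives the second claim.

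For higher rank, we may take $\varphi$ smooth with compact support. Then $v^T\varphi(W)v$ is a $Cn^{-1/2}$-Lipschitz function of the underlying standard normal variables. Gaussian concentration and a $1/4$-net of size $9^{o(p)}$ complete the proof. ∎

### A.3 Approximate invariance of the Bayes rule

Fix a finite union $\mathcal S\subset(0,\infty)$ of closed intervals on which $\mu$ has positive density. Require that $\mu$ has positive mass both to the left and to the right of $\mathcal S$. Cut $\mathcal S$ into *windows* $I_k$ with lengths in $[h/2,h]$. If $c>1$, add the window $\{0\}$.

Lemma A.3 also holds for the indicators of these windows. Indeed, no $\mu_t$ has an atom in $\mathcal S$, so the indicators can be squeezed between continuous functions, uniformly in $t$. When $c>1$, the nonzero eigenvalues of $W$ stay away from zero.

From now on $P_k$ is the spectral projection of $W$ for $I_k$, and $K_k$ projects onto the column space of $P_k\hat B$. The symbols $K$ and $\Pi$ keep their meaning from (3.1).

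Let $G$ be the product of the special orthogonal groups of the ranges of $P_k-K_k$. Averaging conjugations over $G$ is an orthogonal projection $\Pi_G$. With $K_*=I-\sum_k(P_k-K_k)$, and with probability tending to one,
$$
\|\Pi_GM\|^2=\|K_*MK_*\|^2+\sum_k\frac{\{\operatorname{tr}(P_k-K_k)M\}^2}{\operatorname{tr}(P_k-K_k)} . \tag{A.3}
$$

Fix $b\ge1$, and let $B_w$ consist of the columns of $B$ with $s_j\le b$. Put $M=N+B_wB_w^T$. Then $\|M\|_{op}=O(1)$ and $\|M\|^2=O(\nu_1)$.

**Lemma A.4.** *With a constant $C$ not depending on $h$,*
$$
\mathbb E\|\bar M\|^2\le\mathbb E\|\Pi_GM\|^2+Ch\nu_1+o(\nu_1).
$$

*Proof.* Work on the event that each window in $\mathcal S$ holds between $hp/C$ and $Chp$ eigenvalues, and that at least $p/C$ eigenvalues lie on each side of $\mathcal S$. This event depends only on the eigenvalues. Its complement contributes $o(\nu_1)$.

*Step 1: monotonicity.* Let $(\lambda_i,u_i)$ be the eigenpairs of $W$. Put $n_0=n-q$ and $g_i=\mathbb E(u_i^TD^{-1}u_i\mid W)$. The function
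$$
\lambda\mapsto\log\int\exp\{-\tfrac{n_0}2\operatorname{tr}(OD^{-1}O^T\operatorname{diag}\lambda)\}\,dO
$$
is symmetric and convex, and its gradient is $-n_0g/2$. Hence every term of
$$
Z=\frac1{2p}\sum_{i,j}(\lambda_i-\lambda_j)(g_j-g_i)
$$
is nonnegative. Moreover,
$$
\mathbb EZ=\operatorname{tr}D^{-1}-p=\operatorname{tr}(N^2D^{-1})\le\kappa V .
$$
Keep only the pairs with $\lambda_i$ and $\lambda_j$ on opposite sides of $\mathcal S$. By monotonicity, the oscillation of $g_i$ over $\lambda_i\in\mathcal S$ is at most $CZ/p$. So is the sum of its oscillations over the windows in $\mathcal S$.

*Step 2: an entropy bound.* Let $\mathcal C$ record the eigenvalues of $W$, the projections $P_k$, and the part of $W$ outside the windows. Given $\mathcal C$, the matrix $W$ lies on an orbit of the product of the orthogonal groups of the ranges of the $P_k$. Let $\sigma$ be the uniform law on this orbit. Its mean $W^\circ$ is obtained from $W$ by averaging the eigenvalues within each window.

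Given $(O,\mathcal C,\hat B,X)$, the density of $W$ with respect to $\sigma$ is proportional to $\exp\{-\frac{n_0}2\operatorname{tr}D^{-1}(W-W^\circ)\}$. By Jensen's inequality, the normalizing integral is at least one.

Let $\pi$ be the posterior law of $O$, and let $\pi'$ be its law given $(\mathcal C,\hat B,X)$. The mean of $\mathrm{KL}(\pi\|\pi')$ is the conditional mutual information of $O$ and $W$. It is at most the mean divergence of the above conditional law of $W$ from $\sigma$. Hence, conditionally on the eigenvalues,
$$
\mathbb E\,\mathrm{KL}(\pi\|\pi')\le\frac{n_0}2\sum_k\sum_{\lambda_i\in I_k}(\lambda^\circ_k-\lambda_i)g_i\le Cn\cdot h\cdot hp\cdot\frac Zp=Cnh^2Z .
$$
Here $\lambda_k^\circ$ is the window average, and the window $\{0\}$ contributes nothing.

*Step 3: from entropy to means.* The law $\pi'$ is $G$-invariant, since $G$ fixes $\mathcal C$ and $\hat B$. For $\|\Theta\|=1$, the function $R\mapsto\operatorname{tr}(\Theta RMR^T)$ on $G$ is $2\|M\|_{op}$-Lipschitz.

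On a product of groups $SO(d_k)$ with the Frobenius metric, a $1$-Lipschitz function is subgaussian with variance proxy $C/\min d_k$ (Meckes (2019), Theorem 5.17). Thus, for all real $u$,
$$
\log\mathbb E_{\pi'}\exp\{u\operatorname{tr}\Theta(M-\Pi_GM)\}\le\frac{Cu^2}{hp}.
$$
Apply the variational formula for relative entropy and optimize over $u$ and $\Theta$, as in Bobkov and Götze (1999). This gives
$$
\|\bar M-\Pi_G\bar M\|^2\le\frac{C\,\mathrm{KL}(\pi\|\pi')}{hp}.
$$
By Steps 1 and 2, the expectation is at most $ChV$. Finally, $\Pi_G$ is a function of the data, so Jensen's inequality gives $\mathbb E\|\Pi_G\bar M\|^2\le\mathbb E\|\Pi_GM\|^2$. ∎

### A.4 Bounded loadings

Let $(t,\lambda)$ have the joint law $H(dt)\mu_t(d\lambda)$. If $H$ is nondegenerate, put $\rho=p\,\mathbb E\operatorname{Var}(t\mid\lambda)$. Otherwise $V=o(p)$, and we put $\rho=\operatorname{tr}M^2-\operatorname{tr}(MQMQ)$. Here $Q$ is given by (2.1) and involves all the columns of $B$.

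**Lemma A.5.** *We have*
$$
\mathbb E\|M-\bar M\|^2\ge\rho-o(\nu_1),\qquad \mathbb E\|M-\Pi M\|^2\le\rho+o(\nu_1).
$$
*Also $\rho\ge c'V-Cq$, where $c'>0$ and $C$ do not depend on $b$.*

*Proof for nondegenerate $H$.* Here $V\asymp p$, and bounded matrices of rank $O(q)$ are negligible.

Choose $\mathcal S$ so that the windows have $\mu$-mass at least $1-\epsilon$. Then $\operatorname{rank}K_*\le(\epsilon+o_P(1))p$. By Lemma A.3, the sum in (A.3), divided by $p$, tends to
$$
\sum_k\mu(I_k)\{\mathbb E(t-1\mid\lambda\in I_k)\}^2\le\mathbb E\{\mathbb E(t-1\mid\lambda)\}^2 .
$$
Since $\mathbb E\|M-\bar M\|^2=\|M\|^2-\mathbb E\|\bar M\|^2$, Lemma A.4 gives the lower bound as $h\to0$ and then $\epsilon\to0$.

For the upper bound, approximate $\mathbb E(t-1\mid\lambda)$ in $L^2(\mu)$ by a bounded continuous $f$. Then approximate $f(W)$ by a step function on the bins, which lies in $\mathcal A$, and apply Lemma A.3.

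Finally, $\mathbb E\operatorname{Var}(t\mid\lambda)>0$, because all the $\mu_t$ have positive densities on $\mathcal S$.

*Proof for $V=o(p)$.* Now $\mu=\mathrm{MP}_c$, with edges $\lambda_\pm=(1\pm\sqrt c)^2$. Inverting the Stieltjes transform gives the familiar spiked measures (compare Paul (2007)):
$$
\mu_t=w(t,\cdot)\,\mu+a(t)\,\delta_{\ell(t)},\qquad w(t,\lambda)=\frac{ct}{t(t-1+c)-\lambda(t-1)}, \tag{A.4}
$$
$$
\ell(t)=t+\frac{ct}{t-1},\qquad a(t)=\frac{1-c/(t-1)^2}{1+c/(t-1)}\quad\text{if }|t-1|>\sqrt c,
$$
and $a(t)=0$ otherwise.

Write $w=w(D,\lambda)$. The matrix in braces in (2.1) is $F+cw^{-1}$. The Woodbury identity and $a(D)+\int w\,d\mu=I$ give
$$
Q=a(D)+\int wB(B^TwB+cI)^{-1}B^Tw\,d\mu . \tag{A.5}
$$
Let $P_B$ project onto the column space of $B$. Since $cw^{-1}\le CI$, we have $I-Q\ge c'(I-P_B)$. Therefore
$$
\rho\ge\operatorname{tr}M^2(I-Q)\ge c'\|(I-P_B)N\|^2\ge c'V-Cq .
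$$

*Step 1: the visible part.* Take $\mathcal S=[\lambda_-+\epsilon,\lambda_+-\epsilon]$. Let $\mathcal I=[\lambda_-,\lambda_+]$ if $c<1$, and $\mathcal I=[0,\lambda_+]$ otherwise. Choose a continuous $\varphi$ with values in $[0,1]$, equal to $0$ within distance $\epsilon$ of $\mathcal I$ and to $1$ beyond distance $2\epsilon$. Put
$$
\Lambda=\varphi(W)+\sum_kK_k,\qquad\text{so that }0\le\Lambda\le K_* .
$$
At most $V/\eta^2$ eigenvalues of $D$ differ from $1$ by more than $\eta$. The spectrum of a white Wishart matrix lies asymptotically in $\mathcal I$. The minimax principle, with a small fixed $\eta$, therefore gives $\operatorname{rank}\Lambda\le C_{\epsilon,h}\nu_1$ with probability tending to one.

Write $\approx$ when a difference tends to zero in operator norm, in probability. For matrices of rank $O(\nu_1)$, this implies a squared Frobenius difference $o_P(\nu_1)$.

Choose $\eta_n\to0$ with $V/\eta_n^2=o(p)$. Let $E_0$ project onto the span of the columns of $B$ and the eigenvectors of $D$ with $|t-1|>\eta_n$. Let $E$ project onto this span together with the columns of $\Xi$. Then $M\approx E_0ME_0$, and $\chi(D)E\approx E\chi(D)$ for continuous $\chi$. Lemma A.3 applies to $E$, conditionally on $\Xi$.

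Put $\Phi_k=1_{I_k}^\sharp(D)$, which is bounded below, and $\hat U=\hat B(I+B^TB)^{-1/2}$. Gaussian norm bounds give
$$
E_0\Phi_k\Xi\approx0,\qquad \Xi^T\Phi_k\Xi\approx c\mu(I_k)I .
$$
Hence $\hat U^TP_k\hat U$ is bounded below. Substituting in $K_k=P_k\hat U(\hat U^TP_k\hat U)^{-1}\hat U^TP_k$ yields $E_0\Lambda E_0\approx E_0Q_{\epsilon,h}E_0$, where
$$
Q_{\epsilon,h}=\varphi^\sharp(D)+\sum_k\Phi_kB\{B^T\Phi_kB+c\mu(I_k)I\}^{-1}B^T\Phi_k .
$$
This matrix also has rank $O(\nu_1)$, so
$$
\operatorname{tr}(M\Lambda M\Lambda)=\operatorname{tr}(MQ_{\epsilon,h}MQ_{\epsilon,h})+o_P(\nu_1). \tag{A.6}
$$

No $\mu_t$ has an atom at $\lambda_\pm$. By compactness, the $\mu_t$-mass near the edges is small uniformly in $t$. The integrand of (A.5) equals $w-(w^{-1}+F/c)^{-1}$. It lies between $0$ and $w$, and it is continuous on $\mathcal S$ uniformly in $D$ and $F$. Thus $\|Q_{\epsilon,h}-Q\|_{op}\to0$, uniformly in $n$, as $h\to0$ and then $\epsilon\to0$.

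*Step 2: the lower bound.* We have $\operatorname{tr}N=0$ and $\|\Phi_k-\mu(I_k)I\|^2=o(p)$. Lemma A.3 then gives $\operatorname{tr}P_kN=o_P(\sqrt{pV})$. The remaining parts of $\operatorname{tr}(P_k-K_k)M$ are $O(q)$. So the sum in (A.3) is $o_P(\nu_1)$. Further,
$$
\|K_*MK_*\|^2\le\operatorname{tr}(M\Lambda M\Lambda)+2\operatorname{tr}\{(K_*-\Lambda)M^2\}.
$$
The matrix $K_*-\Lambda$ is a function of $W$ with values in $[0,1]$. It is supported within $2\epsilon$ of the edges or, when $c>1$, in the gap $(0,\lambda_-)$, which no $\mu_t$ charges. By Lemma A.3, the last term is an arbitrarily small multiple of $\nu_1$ when $\epsilon$ is small.

All these quantities are bounded by $C\nu_1$, so we may take expectations. Lemma A.4 and (A.6) give the lower bound.

*Step 3: the upper bound.* Now use the first subsample, for which $p/n_1$ has the same limit. Since $0\le\Lambda\le I$,
$$
\|M-\Lambda M\Lambda\|^2\le\operatorname{tr}M^2-\operatorname{tr}(M\Lambda M\Lambda).
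$$
By (A.6), it remains to show that $\Lambda M\Lambda$ is within $o_P(\sqrt{\nu_1})$ of $\mathcal A$.

Approximation by step functions on the bins gives $(I-K)\psi(W)\hat U\approx0$ for continuous $\psi$. By squeezing and Lemma A.3, this extends to $\psi=1_{I_k}$. Hence $KK_k\approx K_k$.

Let $t(\cdot)$ be the inverse of $\ell$ outside $\mathcal I$. Let $\psi$ be continuous and vanish near $\mathcal I$, and let $\chi$ be continuous. Then
$$
\psi(W)\chi(D)E\approx(\psi\cdot\chi\circ t)(W)\,E . \tag{A.7}
$$
Indeed, expand the Gram matrix of the difference and apply Lemma A.3. The limit is given by the function $s\mapsto\int\psi(\lambda)^2\{\chi(s)-\chi(t(\lambda))\}^2\mu_s(d\lambda)$, which vanishes by (A.4).

The matrix $\varphi(W)$ has rank $o(p)$ and is independent of $\Xi$, so $\varphi(W)\Xi\approx0$. Therefore $(I-K)\varphi(W)B_w\approx0$. Also $NP_k\hat U\approx N\Phi_k\hat U$, so (A.7) gives $(I-K)\varphi(W)NK_k\approx0$. Consequently every term of $\Lambda M\Lambda$ other than $\varphi(W)N\varphi(W)$ is approximated by its compression to the range of $K$. These terms have rank $O(q)$.

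For the remaining term, write $\varphi=\varphi_++\varphi_-$, with supports above and below $\mathcal I$. Let $P_\pm$ be the spectral projections for these supports. Put $f_\pm(\lambda)=\varphi_\pm(\lambda)^2\{t(\lambda)-1\}a(t(\lambda))$. Lemma A.3 and (A.7) give
$$
\{\varphi(W)N\varphi_\pm(W)-f_\pm(W)\}E\approx0 .
$$
On the range of $I-E$, the Rayleigh quotients of $W$ lie within $o_P(1)$ of $\mathcal I$. On the range of $P_\pm$, they lie at distance at least $\epsilon$ from $\mathcal I$. Hence $P_\pm EP_\pm\ge c_\epsilon P_\pm$ for some $c_\epsilon>0$, with probability tending to one.

The matrix in braces is unchanged by right multiplication by $P_\pm$, so the factor $E$ can be removed. Thus $\varphi(W)N\varphi(W)\approx(f_++f_-)(W)$. The right side is approximated by a step function on the bins, which belongs to $\mathcal A$ and has rank $O(\nu_1)$. ∎

### A.5 Large loadings

The measures $\nu^{-1}\sum_js_j\delta_{s_j}$ have bounded mass, so we may assume that they converge vaguely on $[0,\infty)$. Choose $b_n\to\infty$ so slowly that
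$$
e(b):=\limsup_n\ \nu^{-1}\sum_{b<s_j\le b_n^2}s_j\ \longrightarrow\ 0\qquad(b\to\infty).
$$
Call a column *medium* if $b<s_j\le b_n$ and *strong* if $s_j>b_n$. Use the subscripts $m$ and $s$ for these groups. The number $q_s$ of strong columns satisfies $b_nq_s=o(\nu)$.

Put $\Gamma_s=B_sB_s^T-\hat B_s\hat B_s^T$, and define $\Gamma_m$ likewise. Direct calculation gives, for either sample size,
$$
\mathbb E\|\Gamma_m\|^2\le\{Ce(b)+o(1)\}\nu,\qquad \mathbb E\|\Gamma_s\|^2=2c\|B_s\|^2+o(\nu).
$$

**Lemma A.6.** $\mathbb E\|\bar\Gamma_s\|^2=o(\nu)$.

*Proof.* Let $P_s$ project onto the column space of $\hat B_s$. Put $A=P_s\hat BS\bar\Xi^T$, which is a function of the data. We have
$$
\Gamma_s=-\hat B_s\Xi_s^T-\Xi_s\hat B_s^T+\Xi_s\Xi_s^T,\qquad \mathbb E\|A-\hat B_s\bar\Xi_s^T\|^2\le Cb_nq_s+o(\nu),
$$
and $\mathbb E\|\Xi_s\Xi_s^T\|^2\le Cq_s$. So it suffices to prove $\mathbb E\|A\|^2=o(\nu)$.

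Integrate by parts on the orthogonal group along the vector field with antisymmetric generator $\xi=DA^T-AD$, where $D$ depends on $O$. For an orthonormal basis $\{J\}$ of antisymmetric matrices, $\sum_JJAJ=(A^T-I\operatorname{tr}A)/2$. The divergence of the field is therefore
$$
\sum_J2\operatorname{tr}\{JA(JD-DJ)\}=p\operatorname{tr}(AD)-\operatorname{tr}A\operatorname{tr}D=O(p\|A\|_1).
$$
The log-likelihood is $-\frac12\operatorname{tr}D^{-1}(n_0W+n\Xi S\Xi^T)$. Rotating the parameter is equivalent to rotating the data in the opposite direction. So its derivative along the field is
$$
\tfrac{n_0}2\operatorname{tr}\{D^{-1}(\xi W-W\xi)\}+n\operatorname{tr}(A^T\hat BS\Xi^T)-n\operatorname{tr}(\Xi^TD^{-1}P_sAD\hat BS).
$$
The posterior mean of this derivative plus the divergence is zero. The middle term has posterior mean $n\|A\|^2$. Since $\|A\|_1\le\sqrt{q_s}\|A\|$, we obtain
$$
\|A\|\le C\sqrt{q_s}\,(1+\|W\|_{op})+C\|\hat BS\|\;\mathbb E(\|\Xi^TD^{-1}P_s\|_{op}\mid Y,X).
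$$
As $b_n\to\infty$, the projection $P_s$ differs by $o_P(1)$ from the projection onto the column space of $B_s$. With the latter projection, the last norm is $O_P(\sqrt{q/n})$. The moment bounds and Hölder's inequality complete the proof. ∎

*Proof of Proposition A.1 for $c<\infty$.* The matrix $\Sigma-M-\Gamma_m-\Gamma_s$ is a function of the data. When computed from the first subsample, it lies in $\mathcal A$.

Both $M-\bar M$ and $M-\Pi M$ have bounded operator norm, while $\mathbb E\|\Gamma_s\|_1\le C\sqrt{q_s\nu}=o(\nu)$. Their cross terms with $\Gamma_s$ are thus negligible. With $\rho_b=\rho+2c\|B_s\|^2$, Lemmas A.5 and A.6 give
$$
\sqrt{\mathcal U}\le\sqrt{\rho_b}+\{C\sqrt{e(b)}+o(1)\}\sqrt\nu,\qquad \sqrt{\mathcal B}\ge\sqrt{\rho_b}-\{C\sqrt{e(b)}+o(1)\}\sqrt\nu .
$$
The number $\rho_b$ does not depend on the design. Letting $b\to\infty$ proves the first assertion.

The last claim of Lemma A.5 gives $\nu\le C\{\rho_b+bq+(e(b)+o(1))\nu\}$. Fixing a large $b$ proves the second assertion. ∎

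### A.6 The case $p/n\to\infty$

For a projection $P$, put $P^\perp=I-P$. Let $\mathcal A_P$ consist of the matrices $P\Theta P+\gamma P^\perp$, with $\Theta$ symmetric and $\gamma$ real. We use two choices of $P$.

- For the upper bound, $P$ projects onto the column space of $\hat B$. Then $\mathcal A_P\subset\mathcal A$. Put $P_W=0$.
- For the lower bound, $P_W$ projects onto the range of $W$, and $P$ projects onto the span of this range and the columns of $\hat B$. The posterior is exactly invariant under orthogonal maps of the range of $P^\perp$. Hence $\bar\Sigma\in\mathcal A_P$.

We show that the distance from $\Sigma$ to $\mathcal A_P$ is asymptotically the same for both choices.

The nonzero eigenvalues of $W$ are at least $c_n/C$ with probability tending to one, so $P_W\le CW/c_n$. Hence $\|P_WN\|^2=O_P(V/c_n)$, and $P_W$ has norm $o_P(1)$ on the span of $B$ and $\Xi$.

The Gram matrix of $(I-P_W)(B,\Xi)$ is therefore $\operatorname{diag}(B^TB,c_nI)$, up to factors $1+o_P(1)$ in the positive semidefinite order. Minimize $\|(I-P_W)(Bu-\hat Bu')\|^2$ over $u'$. This shows, in the same sense, that
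$$
B^TP^\perp B=(1+o_P(1))\operatorname{diag}\Big(\frac{c_ns_j}{s_j+c_n}\Big).
$$
It follows that $\|P^\perp F\|^2=O_P(\nu)$ and
$$
\|F-PFP\|^2=\sum_j\psi_n(s_j)+o_P(\nu),\qquad \psi_n(s)=s^2-\frac{s^4}{(s+c_n)^2}\asymp\min(s^2,c_ns).
$$
The same Gram matrix estimate gives, with probability tending to one,
$$
\|PN\|^2\le C\Big\{\|P_WN\|^2+\sum_j\frac{s_j}{s_j+c_n}+\frac{\|\Xi^TN\|^2}{c_n}\Big\}=o_P(\nu).
$$

Let $F_0$ be the part of $F$ with $s_j\le\sqrt{c_n}$. Then $\|F_0\|^2\le\nu$ and $\operatorname{rank}(F-F_0)\le\nu/c_n$. Write
$$
F-PFP=F_0-PF_0+P^\perp(F-F_0)+PFP^\perp .
$$
The bounds above give $\operatorname{tr}N(F-PFP)=\operatorname{tr}NF_0+o_P(\nu)$.

Optimizing $\gamma$, instead of taking $\gamma=1$, gains $\{\operatorname{tr}P^\perp(N+F)\}^2/\operatorname{tr}P^\perp$. This is $O_P(\nu/c_n)$, because $\operatorname{tr}N=0$ and both $P$ and $F$ have rank at most $n$. Altogether,
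$$
\operatorname{dist}(\Sigma,\mathcal A_P)^2=\|N+F_0\|^2+\sum_{s_j>\sqrt{c_n}}\psi_n(s_j)+o_P(\nu).
$$
By (A.1), the left side divided by $\nu$ is uniformly integrable. Hence $\mathcal U\le\mathcal B+o(\nu)$.

Finally, $\|N+F_0\|^2\ge V+\|F_0\|^2/2-Cq$, so $\nu=O(\mathcal B+q)$. This completes the proof of Proposition A.1. ∎

### A.7 Proofs of the theorems

*Proof of Theorem 2.1.* Take $b\ge\sup_n\|F\|_{op}$, so that $M=\Sigma-I$ and $\nu\asymp\nu_1$. Lemma A.5 and (A.2) give $R^*=\rho+o(\nu_1)$. ∎

*Proof of Theorem 3.1.* (i) Orthogonality and Lemma A.2 give
$$
R(\omega,\hat\delta)\le\mathcal U+\mathbb E\|B(\hat\Sigma_{22}-I)B^T\|^2+o(\nu)=\mathcal U+R_x+o(\nu).
$$
Now apply Proposition A.1.

(iii) Splitting the $s_j$ at $c_n$ gives $R_x\le C\nu\,(q/n+\operatorname{tr}F/p)=o(\nu)$. Also $\hat\delta$ is equivariant, so its risk is at least $R^*$.

(ii) Let $\omega'\in\Omega(\omega)$ have factor covariance $I+\Delta$. Its target is $\Sigma+B\Delta B^T$. By (A.1), $B\Delta B^T$ is within $o(\sqrt\nu)$ in mean square of a function of the data. Hence (A.2) gives $R^*(\omega')=R^*(\omega)+o(\nu)$. Also $R_x(\omega')=(1+o(1))R_x(\omega)$. Part (i) now gives the required upper bound on the maximum risk of $\hat\delta$.

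For the lower bound, let $O$ be Haar distributed and give $\Delta$ an independent prior. Start from a Gaussian orthogonal ensemble with off-diagonal variance $r_n^2/(100q)$. Multiply its density by $\chi(\|\Delta\|_{op}/r_n)^2$ and normalize. Here $\chi$ is Lipschitz, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

The normalizing constant is bounded below. So the prior Fisher information for each entry of $\Delta$ is $O(q/r_n^2)=o(n)$.

The likelihood factors into a function of $(\Delta,X)$ and a function of $(O,Y,X)$. Thus $\Delta$ and $O$ are independent a posteriori, and the Bayes risk is the sum of two terms.

The first term is the Bayes risk for $\Sigma+B\bar\Delta B^T$. It equals $R^*+o(\nu)$ by (A.1) and (A.2). The second term is
$$
\mathbb E\|B(\Delta-\bar\Delta)B^T\|^2=\sum_{j,k}s_js_k\,\mathbb E(\Delta_{jk}-\bar\Delta_{jk})^2 .
$$
The van Trees inequality (Gill and Levit (1995)) bounds each mean squared error below by the reciprocal of the mean sample information plus the prior information. The sample information for $\Delta_{jk}$ is at most $n(1-r_n)^{-2}/(1+\delta_{jk})$. So the second term is at least $(1-o(1))R_x$.

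The minimax risk is at least this Bayes risk, and $\nu=O(R^*+q)$. This proves (ii). ∎

## References

[S] *Improved linear shrinkage estimators of large structured covariance matrices.* Manuscript.

Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* 181.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.

Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

De Nard, G., Ledoit, O. and Wolf, M. (2021). Factor models for portfolio selection in large dimensions. *J. Financial Econometrics* 19.

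Deshpande, Y., Sen, S., Montanari, A. and Mossel, E. (2018). Contextual stochastic block models. *NeurIPS* 31.

Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics.* IMS.

Fan, J., Fan, Y. and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. *J. Econometrics* 147.

Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. *Ann. Statist.* 39.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Goldberg, L., Papanicolaou, A. and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.* 13.

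Ikeda, Y. and Kubokawa, T. (2016). Linear shrinkage estimation of large covariance matrices using factor models. *J. Multivariate Anal.* 152.

Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Ledoit, O. and Wolf, M. (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *J. Empirical Finance* 10.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* 40.

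Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* 81.

Silverstein, J. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Yoon, D. and Jung, S. (2024). Adaptive reference-guided estimation of principal component subspace in high dimensions. arXiv:2411.15899.
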